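# A context-specific Vorob'ev theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vorob'ev's theorem states that consistent marginal tables on a hypergraph always extend to a joint distribution exactly when the hypergraph is acyclic. We solve the same problem for an arbitrary family of contexts, that is, partial assignments, on a finite product space. Locally consistent weights always extend if and only if the hypergraph seen at each outcome is acyclic and the hypergraphs at neighboring outcomes satisfy two compatibility conditions. Equivalently, the family can be built one stage at a time, in an order that may depend on the context. Among these families, the decomposable context-specific models of Alexandr, Duarte and Vill are the ones that record every variable at every outcome and whose local graphs share a perfect ordering. The classification also holds for integer tables and for relations, and it can be tested in time polynomial in the length of the list of contexts.

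## 1. Introduction

Suppose that marginal tables of a discrete random vector $(X_1,\dots,X_p)$ are prescribed on the edges of a hypergraph, and that they agree on overlaps. Vorob'ev [Vor62] and Kellerer [Kel64] showed that a joint distribution always exists precisely when the hypergraph is acyclic. This gives an intrinsic reason to study decomposable graphical models: their marginal polytopes are cut out by linear equations and nonnegativity alone. Versions of the theorem are basic in database theory [BFMY83, AK20, AK24], variational inference [WJ08] and quantum contextuality [AB11, XC19].

Context-specific models [BFGK96] allow the relevant variables to depend on the values that occur. Their sufficient statistics are counts of *contexts* $X_C=x_C$, and only some values of $X_C$ need appear. Alexandr, Duarte and Vill [ADV22] proposed the balanced CStrees as the decomposable models of this setting, and proved that saturated independence statements provide their Markov bases. They also showed that the expected graphical description fails, since a balanced CStree can have a minimal context DAG that is not perfect. Their definition presupposes a tree and an order of the variables. It leaves open which context-specific models have the property that singles out decomposable models in the classical theory.

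We answer this question for all families of contexts. Let $\mathcal R$ be a finite product space and let $\mathcal C$ be a set of contexts containing the trivial context $\mathcal R$. Weights on $\mathcal C$ are *locally consistent* if any two partitions of the same context into members of $\mathcal C$ have equal total weight. At an outcome $x$, the members containing $x$ define a hypergraph $H_x$ on the variables. *Coherence* (Definition 2.1) is a condition on outcomes that differ in one coordinate. *Decomposability* (Definition 3.1) is a recursive construction.

**Theorem 1.1** (Context-specific Vorob'ev theorem). *The following are equivalent.*

1. *Every locally consistent system of nonnegative weights on $\mathcal C$ is induced by a nonnegative measure on $\mathcal R$.*
2. *Every nonnegative function in the span of the indicators $1_c$, $c\in\mathcal C$, is a nonnegative combination of them.*
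3. *$\mathcal C$ is coherent and every $H_x$ is acyclic.*
4. *$\mathcal C$ is decomposable.*

*In (1), the weights and the measure may instead be taken in $\mathbb N$, in the Boolean monoid, or in any nonzero positive commutative monoid with the transportation property.*

Condition (2) says that every facet of the marginal polytope is the nonnegativity constraint of a member of $\mathcal C$. The theorem holds for each fixed choice of state spaces, including binary ones. Outside the decomposable class, no additional linear equations can restore the extension property.

**Theorem 1.2.** *If $\mathcal C$ is not decomposable, there is a function $\sigma\colon\mathcal R\to\mathbb Z$ whose sums over the members of $\mathcal C$ are nonnegative and not all zero, and such that every outcome lies in a member with sum zero. If $\mathcal C$ is a union of partitions of $\mathcal R$, then $\sigma$ has positive total mass.*

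In the last case, normalizing $\sigma$ gives locally consistent probability distributions on the partitions whose supports admit no common outcome.

The next result locates the models of [ADV22] in this classification. We write $G_x$ for the graph underlying $H_x$, and $\mathcal C_{\mathcal T}$ for the family of sufficient statistics of a CStree $\mathcal T$.

**Theorem 1.3.** *A family is equivalent to $\mathcal C_{\mathcal T}$ for a balanced CStree $\mathcal T$ with variable order $1,\dots,p$ if and only if it satisfies the conditions of Theorem 1.1, every $G_x$ has vertex set $[p]$, and $1,\dots,p$ is a perfect ordering of every $G_x$.*

The common ordering is a substantial restriction. Example 5.2 gives a decomposable family with $O(n^2)$ members such that every balanced CStree containing its model has at least $2^{n-1}$ stages.

**Theorem 1.4.** *Given a list of contexts and the sizes of the state spaces, one can decide in polynomial time whether the conditions of Theorem 1.1 hold.*

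For general families, deciding whether one given system of weights extends is NP-complete [GKP88].

The theorems of [Vor62, Kel64, BFMY83, AK20, AK24] concern full marginal tables, for which $H_x$ does not depend on $x$. We take the transportation property from [AK24]. Recursive context-specific classes with closed-form estimates appear in [Eri05, NPKC14, CLR22], and our construction is modeled on these and on CStrees [DS21]. Graphs attached to full outcomes were used in [PNKC15]. The main new step is the converse: the extension property forces a recursive structure, although neither a graph nor an order is given. Lemma 4.3 adapts Dirac's argument for simplicial vertices [Dir61], and the obstruction on a cycle is the familiar one from [PR94, AB11]. We do not treat sample spaces with structural zeros.

Section 2 fixes the terminology. Section 3 introduces decomposable families and proves that they have the extension property. Section 4 derives decomposability from the local conditions, and Section 5 completes the proofs.

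## 2. Preliminaries

### 2.1. Contexts and families

Let $\mathcal R=\prod_{i\in[p]}\mathcal R_i$ with $2\le|\mathcal R_i|<\infty$. A *context* is a set $c=\{y\in\mathcal R:y_C=x_C\}$. Its *scope* is $\operatorname{sc}(c)=C$, and we say that $c$ *records* the variables in $C$. Note that $c\subseteq d$ implies $\operatorname{sc}(c)\supseteq\operatorname{sc}(d)$. In examples, a star marks an unrecorded variable.

A *family* $\mathcal C$ is a set of contexts containing $\mathcal R$. Its *atoms* are its inclusion-minimal members, and $V(\mathcal C)$ is the real span of the indicators of its members. Two families are *equivalent* if each member of either is a disjoint union of members of the other.

The *restriction* of $\mathcal C$ to a nonempty product set $\mathcal R'=\prod_i\mathcal R_i'\subseteq\mathcal R$ consists of the nonempty sets $c\cap\mathcal R'$. Variables with $|\mathcal R_i'|=1$ are deleted.

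### 2.2. Local consistency

Let $K$ be a nonzero commutative monoid with two properties.

- It is *positive*: $a+b=0$ implies $a=b=0$.
- It has the *transportation property*: whenever $\sum_i a_i=\sum_j b_j$, some matrix over $K$ has row sums $a_i$ and column sums $b_j$.

Examples are $\mathbb R_{\ge0}$, $\mathbb N$ and $(\{0,1\},\vee)$.

A function $m\colon\mathcal C\to K$ is *locally consistent* if
$$\sum_{c\in\Pi}m(c)=\sum_{c\in\Pi'}m(c)$$
whenever $\Pi,\Pi'\subseteq\mathcal C$ partition the same context. For a function $\mu$ on $\mathcal R$, write $\mu(c)=\sum_{x\in c}\mu(x)$. The family has the *extension property over $K$* if for every locally consistent $m$ there is $\mu\colon\mathcal R\to K$ with $\mu(c)=m(c)$ for all $c\in\mathcal C$.

### 2.3. Local graphs

For $x\in\mathcal R$, put
$$H_x=\{\operatorname{sc}(c):x\in c\in\mathcal C\},\qquad U_x=\bigcup_{C\in H_x}C .$$
The *local graph* $G_x$ has vertex set $U_x$. Two vertices are adjacent when some set in $H_x$ contains both. The hypergraph $H_x$ is *acyclic* if $G_x$ is chordal and every clique of $G_x$ is contained in a set of $H_x$. The family is *locally acyclic* if this holds for all $x$. Equivalent families have the same local graphs.

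**Definition 2.1.** A family is *coherent* if the following hold whenever $x$ and $y$ differ only at the variable $v$.

- **(C1)** If $v\in U_x$, then $v\in U_y$.
- **(C2)** If $w$ is adjacent to $v$ in $G_x$ and $w\in U_y$, then $w$ is adjacent to $v$ in $G_y$.

When $U_x=[p]$ for all $x$, coherence says that the presence of an edge does not depend on the values at its endpoints.

We use three observations repeatedly. A member that does not record $v$ contains $x$ if and only if it contains $y$. Under (C1), changing a variable outside $U_x$ therefore leaves the set of members containing $x$ unchanged. Finally, the local graphs of a restriction are the induced subgraphs on the remaining variables, so coherence passes to restrictions.

An ordering of the vertices of a graph is *perfect* if the earlier neighbors of each vertex form a clique. We need one standard fact about chordal graphs.

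**Lemma 2.2.** *Let $a,b$ be nonadjacent vertices of a chordal graph $\Gamma$, and let $T$ be a minimal set separating them. Then $T$ is a clique, and the components of $\Gamma-T$ containing $a$ and $b$ each have a vertex adjacent to all of $T$.*

*Proof.* Dirac [Dir61] proved that $T$ is a clique, and that a noncomplete chordal graph has two nonadjacent simplicial vertices. Let $J$ be one of the two components. By minimality, every vertex of $T$ has a neighbor in $J$. If $J\cup T$ is not a clique, then $|J|\ge2$ and $\Gamma[J\cup T]$ has a simplicial vertex in $J$. After deleting it, $J$ is still connected and still contains a neighbor of every vertex of $T$. Repeat until $J\cup T$ is a clique. ∎

### 2.4. CStrees

A CStree $\mathcal T$ with order $1,\dots,p$ gives, for each $k$, a partition of $\mathcal R$ into contexts with scopes in $[k-1]$. These are the *stages of $X_k$*. Its model consists of the positive distributions for which the conditional law of $X_k$ given $X_1,\dots,X_{k-1}$ is constant on each such stage.

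Let $\mathcal C_{\mathcal T}$ consist of $\mathcal R$ and the contexts $s\cap\{X_k=a\}$, where $s$ is a stage of $X_k$. Let $\mathcal C_{\mathcal T}^{<k}$ be the subfamily coming from the variables before $k$. Duarte and Görgen [DG20, Theorem 10] proved that $\mathcal T$ is *balanced* if and only if the variety of its model is the toric variety of the log-linear model $V(\mathcal C_{\mathcal T})$. We use only this characterization.

**Lemma 2.3.** *A CStree $\mathcal T$ is balanced if and only if $1_s\in V(\mathcal C_{\mathcal T}^{<k})$ for every $k$ and every stage $s$ of $X_k$.*

*Proof.* Choose a reference value $0$ for each variable. Consider the constant function and the indicators of $s\cap\{X_k=a\}$ with $a\ne0$. A combination of these whose highest nonzero term belongs to $X_l$ depends on $x_l$. Hence they are linearly independent, and their span $B$ has dimension one more than the model.

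The two varieties above are irreducible, and the first lies in the second. So $\mathcal T$ is balanced exactly when $V(\mathcal C_{\mathcal T})=B$, that is, when every stage indicator lies in $B$. The indicator of a stage of $X_k$ does not depend on $x_k,\dots,x_p$, so it can lie in $B$ only as a combination of terms from earlier variables. Conversely, the stated condition puts all stage indicators in $B$, by induction on $k$. ∎

## 3. Decomposable families

A *split* is a pair $(s,\Pi)$, where $s$ is a context and $\Pi$ is a partition of $s$ into at least two contexts. Its *new variables* are those recorded by some block of $\Pi$ but not by $s$.

**Definition 3.1.** A split $(s,\Pi)$ is *admissible* for a family $\mathcal D$ if:

- **(P1)** $s$ is a disjoint union of members of $\mathcal D$;
- **(P2)** no member of $\mathcal D$ that meets $s$ records a new variable of the split.

A *perfect sequence* is a sequence of splits $(s_k,\Pi_k)$, $k\in[n]$, each admissible for $\mathcal D_{k-1}$, where $\mathcal D_0=\{\mathcal R\}$ and $\mathcal D_k=\mathcal D_{k-1}\cup\Pi_k$. A family is *decomposable* if it is equivalent to $\mathcal D_n$ for some perfect sequence.

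Thus each step takes a context whose probability is already determined and refines it, using variables that play no role there so far.

**Example 3.2.** Let $H$ be a hypergraph, and take all contexts with scope in $H\cup\{\varnothing\}$. This family is coherent, and $H_x=H\cup\{\varnothing\}$ for all $x$. Real marginal tables that agree on overlaps are induced by a signed measure [AB11], so local consistency has its usual meaning. In this case Theorem 1.1 is Vorob'ev's theorem.

**Example 3.3.** On $\{0,1\}^2$, take $\mathcal R$ and the blocks of the partitions $\{00,\,01,\,1{*}\}$ and $\{{*}0,\,{*}1\}$. Every $H_x$ is acyclic, but (C2) fails for $x=00$ and $y=10$. The signed measure $\delta_{00}+\delta_{11}-\delta_{10}$ induces nonnegative weights. It gives probability one to the disjoint contexts $00$ and ${*}1$, so these weights do not extend.

**Example 3.4.** The well-known partition $\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\}$ of $\{0,1\}^3$ is a single split of $\mathcal R$. No event $\{X_i=0\}$ is a union of its blocks. Splits with several new variables are therefore necessary in Definition 3.1.

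**Proposition 3.5.** *The extension property over $K$ is preserved by equivalence and by adding the blocks of an admissible split. In particular, decomposable families have it.*

*Proof.* Let $\mathcal C$ and $\mathcal D$ be equivalent, and let $m$ be locally consistent on $\mathcal C$. For $d\in\mathcal D$, define $m'(d)$ by summing $m$ over a partition of $d$ into members of $\mathcal C$. This is well defined. It is locally consistent, as one sees by refining both partitions. The same refinement shows that $m(c)$ is the sum of $m'$ over any partition of $c$ into members of $\mathcal D$. Thus an extension of $m'$ extends $m$.

Now let $\mathcal D$ have the extension property, and let $(s,\Pi)$ be admissible, with new variables $W$. Let $m$ be locally consistent on $\mathcal D\cup\Pi$, and let $\mu$ extend $m|_{\mathcal D}$. By (P1) and local consistency,
$$\sum_{x\in s}\mu(x)=\sum_{c\in\Pi}m(c).$$
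Choose a matrix $a(x,c)$ with row sums $\mu(x)$ and column sums $m(c)$. For each $x\in s$ and $c\in\Pi$, move the mass $a(x,c)$ from $x$ to a point of $c$ that agrees with $x$ outside $W$. Each $c\in\Pi$ then has mass $m(c)$. By (P2), the masses of the members of $\mathcal D$ do not change. ∎

## 4. Combinatorial properties of coherent families

Let $s$ be a context with scope $S$. A *component under $s$* is a connected component $W$ of the union of the graphs $G_x-S$, for $x\in s$. Any member that meets $s$ and records a variable of $W$ has scope contained in $S\cup W$.

Our first lemma shows that a separation at one outcome persists throughout the context.

**Lemma 4.1.** *Let $\mathcal C$ be coherent and let $W$ be a component under $s$. For every $x\in s$, the set $W\cap U_x$ is a nonempty connected component of $G_x-S$. In particular, the number of components of $G_x-S$ is the same for all $x\in s$.*

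*Proof.* By restriction, we may assume $s=\mathcal R$.

Let $x,y$ differ only at $v$. If $v\notin U_x$, then $G_x=G_y$. Suppose $v\in U_x$, so that $v\in U_y$, and let $J$ be a component of $G_x$ not containing $v$. The members containing $x$ that record a variable of $J$ do not record $v$, so they contain $y$. No member containing $y$ records both $v$ and some $w\in J$, since (C2) would then make $v,w$ adjacent in $G_x$. Hence $J$ is a component of $G_y$. By symmetry, $G_x$ and $G_y$ have the same components apart from the one containing $v$. The number $r$ of components is therefore constant on $\mathcal R$.

If $J$ is a component of $G_x$, call the context $X_J=x_J$ an *island*. We have just shown that changing a variable outside $J$ keeps $J$ a component. Consequently every outcome lies in exactly $r$ islands, and two distinct islands that meet have disjoint scopes.

Let $I_1,\dots,I_r$ be the islands at one fixed outcome. Each point of $\bigcap_{l\ne j}I_l$ lies in exactly one further island. These further islands record no variable fixed by the intersection, so they form a partition $\Pi_j$ of all of $\mathcal R$, with $I_j\in\Pi_j$.

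For $l\neq j$, every block of $\Pi_j$ meets $I_l$ and differs from it. Thus $\Pi_j$ and $\Pi_l$ have no block in common, and the $r$ islands at any outcome consist of one from each partition.

Fix $I\in\Pi_j$ and $l\ne j$. The blocks of $\Pi_l$ that meet $I$ cover $I$ and record no variable of $I$. They therefore cover $\mathcal R$, so they are all the blocks of $\Pi_l$. It follows that the sets
$$W_j=\bigcup_{I\in\Pi_j}\operatorname{sc}(I)$$
are pairwise disjoint. Two blocks of $\Pi_j$ are disjoint contexts, so they record a common variable. Hence $W_j$ is connected in the union of the local graphs. Every edge lies in the scope of an island, so the $W_j$ are the components under $\mathcal R$. The lemma follows. ∎

**Lemma 4.2.** *Let $\mathcal C$ be coherent and locally acyclic, and let $x,y\in s$ differ only at $v$. Suppose that $x$ lies in a member contained in $s$ that records $v$, and that $y$ lies in some member contained in $s$. Then $y$ lies in a member contained in $s$ that records $v$.*

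*Proof.* The set $S=\operatorname{sc}(s)$ is a clique of $G_y$. By (C1) and (C2), so is $S\cup\{v\}$. By acyclicity, some member containing $y$ records all of these variables. ∎

The next lemma is the context-specific counterpart of the existence of simplicial vertices. We write $c\vee d$ for the smallest context containing $c$ and $d$.

**Lemma 4.3.** *Let $\mathcal C\ne\{\mathcal R\}$ be coherent and locally acyclic. There are a context $s$, with scope $S$, and a component $W$ under $s$ such that*
$$S\cup(W\cap U_x)\in H_x\qquad\text{for every }x\in s.$$
*Moreover, one can take $s=\mathcal R$ or $s=c\vee d$ with $c,d\in\mathcal C$.*

*Proof.* Call $(s,W)$ a *branch* if:

- $s$ has one of the two stated forms;
- $W$ is a component under $s$;
- every $x\in s$ lies in a member that is contained in $s$ and records a variable of $W$.

By Lemma 4.1, $(\mathcal R,W)$ is a branch for every component $W$ under $\mathcal R$. Choose a branch $(s,W)$ with $|W|$ as small as possible. Fix $x\in s$ and put $A=W\cap U_x$. The neighbors of $A$ in $G_x$ lie in $S\cup A$. By acyclicity, it therefore suffices to show that $S\cup A$ is a clique.

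Suppose that $a,b\in S\cup A$ are nonadjacent. Let $T$ be a minimal set separating them in $\Gamma=G_x[S\cup A]$, and let $J_a,J_b$ be their components in $\Gamma-T$. The set $S$ is a clique, so it misses one of these components, say $J_a$. Then $J_a\subseteq A$, and $J_a$ is also a component of $G_x-T$.

Let $t$ be the context $X_T=x_T$, and let $W'$ be the component under $t$ containing $J_a$. Lemma 4.1 gives $W'\cap U_x=J_a$. We show that $(t,W')$ is a smaller branch.

*The set $W'$ is a proper subset of $W$.* We have $W'\cap S=\varnothing$, because $S\subseteq U_x$ and $S\cap J_a=\varnothing$. Consider a member that meets $t$ and records a variable of $W'$. Its scope lies in $T\cup W'$, and it agrees with $x$ on the variables it records in $T$. It therefore meets $s$. These members connect $W'$, so $W'$ lies in one component under $s$. This component is $W$, since it contains $J_a$.

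If $W'=W$, then $J_a=A$. In that case $b\in S$, and $b$ has no neighbor in $A$. This contradicts the fact that some member containing $x$ records $S$ together with a variable of $A$.

*The pair $(t,W')$ is a branch.* By Lemma 2.2 and acyclicity, there are members $c,d\subseteq t$ containing $x$ that record a variable of $J_a$ and of $J_b$, respectively. The scope of $c$ lies in $T\cup W'$. Since $J_b$ is disjoint from $T\cup W'$, the member $d$ records no variable of $W'$. In particular $t=c\vee d$.

Let $y\in t$. Starting from $x$, change the coordinates in $W'$ to their values in $y$, one at a time. Every intermediate outcome lies in $d$. We claim that each also lies in a member contained in $t$ that records a variable of $W'$. Initially $c$ is such a member. At each step we keep the current member if it does not record the changed variable, and otherwise we apply Lemma 4.2. The final member has scope in $T\cup W'$, so it contains $y$.

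Thus $(t,W')$ is a branch, contrary to the choice of $W$. ∎

Let $s$ have scope $S$, and let $W$ be disjoint from $S$. Call $(s,W)$ a *leaf* if the atoms that meet $s$ and record a variable of $W$ form a partition $\Pi$ of $s$ and have scopes in $S\cup W$. The *pruned family* $\mathcal C'$ consists of $\mathcal R$, $s$, and the atoms not in $\Pi$. The split $(s,\Pi)$ is admissible for $\mathcal C'$. Every atom of $\mathcal C'$ is either $s$ or an atom of $\mathcal C$ outside $\Pi$, so pruning decreases the number of atoms.

**Lemma 4.4.** *Let $\mathcal C$ be coherent and locally acyclic. Suppose that every member is a union of atoms. Then pruning any leaf gives a coherent, locally acyclic family.*

*Proof.* For $x\notin s$, the local graph and the maximal sets of $H_x$ do not change. For $x\in s$, the only atom containing $x$ that records a variable of $W$ is replaced by $s$. The new local graph is $G'_x=G_x-W$, and each of its cliques is still contained in the scope of a member containing $x$. This proves local acyclicity.

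Let $x,y$ differ only at $v$, and suppose $v$ is a vertex of $G'_x$. Then $v\in U_y$. It could be missing from $G'_y$ only if $v\in W$ and $y\in s$. But then $x\in s$ too, so $v$ would be missing from $G'_x$. This proves (C1). Condition (C2) follows because $G'_y$ is an induced subgraph of $G_y$. ∎

**Proposition 4.5.** *Let $\mathcal C$ be coherent and locally acyclic. Then:*

1. *every context that is a union of members is a disjoint union of atoms;*
2. *$\mathcal C$ is decomposable.*

*Proof.* We use induction on $p$ and, for fixed $p$, on the number of atoms. The case $\mathcal C=\{\mathcal R\}$ is trivial, so we exclude it.

*Step 1: part (1) for a context $s\ne\mathcal R$.* Let $S=\operatorname{sc}(s)$. Regard
$$\mathcal C^s=\{c\in\mathcal C:c\subseteq s\}\cup\{s\}$$
as a family on the variables outside $S$. For each $x\in s$, the set $S$ is a clique of $G_x$, because $s$ is a union of members. By acyclicity, the local graph of $\mathcal C^s$ at $x$ is the subgraph of $G_x$ induced on the common neighbors of $S$. Each of its cliques, together with $S$, is recorded by a member containing $x$. So $\mathcal C^s$ is locally acyclic.

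Condition (C1) for $\mathcal C^s$ is Lemma 4.2, and (C2) then passes to the induced subgraphs. By induction on $p$, the context $s$ is a disjoint union of atoms of $\mathcal C^s$. These are atoms of $\mathcal C$.

*Step 2: there is a leaf.* By Lemma 4.1, every outcome lies in a member other than $\mathcal R$. With Step 1, this shows that every member is a union of atoms.

Take $(s,W)$ as in Lemma 4.3. For $x\in s$, let $c_x$ be the member containing $x$ with scope $S\cup(W\cap U_x)$. It is contained in every member that contains $x$ and records a variable of $W$. Since $c_x$ is a union of atoms, it is itself an atom, and it is the only atom containing $x$ that records a variable of $W$. The contexts $c_x$ therefore form a partition $\Pi$ of $s$, and $(s,W)$ is a leaf.

*Step 3: pruning.* By Lemma 4.4, the induction hypothesis applies to the pruned family $\mathcal C'$. Thus $\mathcal R$ is a disjoint union of atoms of $\mathcal C'$. Replacing $s$ by $\Pi$, if $s$ occurs, completes part (1).

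Also by induction, $\mathcal C'$ is equivalent to the family $\mathcal D_n$ of a perfect sequence. The split $(s,\Pi)$ is admissible for $\mathcal D_n$. Indeed, (P1) holds because $s\in\mathcal C'$. For (P2), a member of $\mathcal D_n$ that meets $s$ contains a member of $\mathcal C'$ that meets $s$, so it records no variable of $W$.

Finally, $\mathcal D_n\cup\Pi$ is equivalent to $\mathcal C'\cup\Pi$. By part (1), the latter is equivalent to $\mathcal C$. ∎

## 5. Proofs of the main results

Call $\sigma\colon\mathcal R\to\mathbb Z$ an *obstruction* if the numbers $\sigma(c)$, $c\in\mathcal C$, are nonnegative and not all zero, and every outcome lies in a member $c$ with $\sigma(c)=0$. We write $\delta_x$ for the unit mass at $x$.

**Proposition 5.1.** *A family with no obstruction is coherent and locally acyclic.*

*Proof.* *Step 1: condition (C1).* Suppose that $x,y$ differ only at $v$, with $v\in U_x$ and $v\notin U_y$. Every member containing $y$ contains $x$, but not conversely. Then $\delta_x-\delta_y$ is an obstruction, since it gives $\mathcal R$ mass zero.

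*Step 2: restrictions have no obstruction.* Let $\sigma$ be an obstruction for the restriction to $\mathcal R'$, and extend it by zero. Its sums over members of $\mathcal C$ are nonnegative and not all zero.

Suppose every member containing some $x\in\mathcal R$ has positive sum. All these members meet $\mathcal R'$, so any variable $v$ with $x_v\notin\mathcal R'_v$ lies outside $U_x$. By (C1), we can move $x$ into $\mathcal R'$ without changing the members that contain it. This contradicts the choice of $\sigma$. Hence $\sigma$ is an obstruction for $\mathcal C$.

*Step 3: condition (C2).* Suppose that (C2) fails for $x,y,v,w$. Restrict to a square in the coordinates $(v,w)$, labeled so that $x=00$ and $y=10$. The restricted family contains $00$ and ${*}0$, but not $10$. By (C1), it contains $1{*}$.

If it contains $01$, then $\delta_{00}+\delta_{11}-\delta_{10}$ is an obstruction, because the members ${*}0$, $1{*}$ and $01$ have sum zero and cover the square. If it does not contain $01$, then $\delta_{00}+\delta_{11}-\delta_{01}-\delta_{10}$ is an obstruction of total mass zero. Both cases contradict Step 2.

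*Step 4: acyclicity.* Call a set $Z$ of variables *bad at $x$* in either of two cases:

- it is a clique of $G_x$ contained in no set of $H_x$;
- it induces a chordless cycle of length at least four in $G_x$.

Suppose a bad set exists, and choose $Z$ of minimum size $n$ over all outcomes $x$. Then $n\ge3$. Fix the variables outside $Z$ at their values in $x$, and keep two values of each variable in $Z$. We obtain a coherent family on $\{0,1\}^n$, with $x=\mathbf 0$, in which no proper subset of $Z=[n]$ is bad at any outcome. Write $e_i$ for the unit vectors.

Suppose first that $Z$ is a clique at $\mathbf 0$. Then each pair $\{\mathbf 0,e_i\}$ is a member, but $\{\mathbf 0\}$ is not. Put
$$\sigma=\sum_{i=1}^n\delta_{e_i}-\delta_{\mathbf 0}.$$
Every member containing $\mathbf 0$ contains some $e_i$, so all sums are nonnegative. The total mass is $n-1$, and each pair $\{\mathbf 0,e_i\}$ has sum zero.

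Suppose that every member containing some outcome $y$ has positive sum. By (C1), we may assume that the support $Y$ of $y$ lies in $U_y$. We have $|Y|\ge2$, since $y$ lies in none of the pairs $\{\mathbf 0,e_i\}$. Every member containing $y$ contains some $e_i$, and so records at most one variable of $Y$. Now restrict to the outcomes that vanish outside $Y$. The local graph at $y$ consists of $|Y|$ isolated vertices, while the local graph at $\mathbf 0$ is complete. This contradicts Lemma 4.1. Hence $\sigma$ is an obstruction, contrary to Step 2.

Suppose next that $G_{\mathbf 0}$ is the cycle $1,2,\dots,n$. We claim that every local graph is this cycle. Let $G_y$ be the cycle, and let $z$ differ from $y$ only at $v$. The path on $Z\setminus\{v\}$ is recorded by members that do not record $v$, so it persists in $G_z$. By coherence, $v$ has the same two neighbors in both graphs. The only possible new edge joins these two neighbors.

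If that edge is present, then $Z\setminus\{v\}$ is bad at $z$. For $n\ge5$ it is a chordless cycle. For $n=4$ it is a triangle that no member containing $z$ records. Both contradict minimality, and the claim follows.

The family therefore contains all four contexts on each edge of the cycle, and its other members record at most one variable. Put
$$\sigma=\delta_{(1,\dots,1)}+\delta_{e_1}+\delta_{e_n}-\delta_{e_1+e_n}.$$
Each one-variable context has sum one. On an edge $\{i,i+1\}$ with $i<n$, the contexts with equal values have sum one and the others have sum zero. On the edge $\{n,1\}$, the contexts with unequal values have sum one and the others have sum zero. No outcome has all consecutive coordinates equal and $x_n\ne x_1$. So $\sigma$ is an obstruction, again contrary to Step 2. ∎

**Proof of Theorem 1.1.** Proposition 4.5 gives (3)$\Rightarrow$(4). Proposition 3.5 gives (4)$\Rightarrow$(1) over every $K$.

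Assume (1) over some $K$, and suppose $\sigma$ is an obstruction. Choose $0\ne\kappa\in K$. The weights $\sigma(c)\kappa$ are locally consistent, and by positivity they are not all zero. An extension would vanish at every outcome, again by positivity. This is impossible, so Proposition 5.1 gives (3).

Next assume (1) over $\mathbb R_{\ge0}$, and let $f\in V(\mathcal C)$ be nonnegative. If $f$ is not in the cone generated by the $1_c$, Farkas' lemma gives a real function $\sigma$ with all $\sigma(c)\ge0$ and $\sum_x\sigma(x)f(x)<0$. The weights $\sigma(c)$ extend to a nonnegative measure. This measure has the same pairing with $f$, a contradiction. Thus (2) holds.

Finally, assume (2), and suppose $\sigma$ is an obstruction. The function
$$f=|\mathcal C|\sum_{c:\,\sigma(c)=0}1_c-\sum_{c\in\mathcal C}1_c$$
is nonnegative and has negative pairing with $\sigma$. It cannot be a nonnegative combination of the $1_c$. So there is no obstruction, and (3) holds. ∎

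**Proof of Theorem 1.2.** Propositions 4.5 and 5.1 give an obstruction $\sigma$. Some member has positive sum. If this member belongs to a partition of $\mathcal R$ into members, then $\sigma(\mathcal R)>0$. ∎

**Proof of Theorem 1.3.** Let $\mathcal T$ be balanced. We show by induction on $k$ that splitting each stage of $X_k$ by the value of $X_k$ continues a perfect sequence.

Let $s$ be such a stage. By Lemma 2.3 and Theorem 1.1(2), applied to $\mathcal C_{\mathcal T}^{<k}$, it is a union of members of that family. By Proposition 4.5 it is a disjoint union, which gives (P1). Condition (P2) holds because earlier variables contribute no member recording $k$, and distinct stages of $X_k$ are disjoint. So $\mathcal C_{\mathcal T}$ is decomposable.

At any outcome, the step for $X_k$ adds the vertex $k$ and joins it to the scope of its stage. That scope is already a clique, by (P1). Hence each local graph has vertex set $[p]$ and the required perfect ordering. These properties pass to equivalent families.

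Conversely, let $\mathcal C$ satisfy the stated conditions. We use induction on $p$. The vertex $p$ is simplicial in every $G_x$. So exactly one atom containing $x$ records $p$, and its scope is $N_x\cup\{p\}$, where $N_x$ is the neighborhood of $p$.

By (C2), $N_x$ does not change when $x_p$ changes. It also does not change as $x$ varies within this atom. Hence $N_x$ is constant on the context $X_{N_x}=x_{N_x}$, and these contexts partition $\mathcal R$. We take them as the stages of $X_p$.

Let $\mathcal C''$ consist of $\mathcal R$, these stages, and the atoms that do not record $p$. As a family on the first $p-1$ variables, it has local graphs $G_x-p$, and it is coherent and locally acyclic. By induction, it is equivalent to $\mathcal C_{\mathcal T'}$ for a balanced CStree $\mathcal T'$. Append the stages of $X_p$ to obtain $\mathcal T$. Their indicators lie in $V(\mathcal C_{\mathcal T'})$, so $\mathcal T$ is balanced by Lemma 2.3. By Proposition 4.5, $\mathcal C$ is equivalent to $\mathcal C_{\mathcal T}$. ∎

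**Example 5.2.** Let $X_0$ take values in $[n]$, with $n\ge3$, and let $X_1,\dots,X_n$ be binary. Take $\mathcal R$ and the $4n(n-1)$ contexts
$$\{X_0=i,\ X_i=a,\ X_j=b\},\qquad i\ne j,\quad a,b\in\{0,1\}.$$
At an outcome with $x_0=i$, the local graph is a star centered at $i$, together with the vertex $0$ joined to all the others. The family is coherent and locally acyclic, so it is decomposable.

Let $\mathcal T$ be a balanced CStree, in any variable order, whose model contains the log-linear model of this family. By Theorem 1.1(2), each context above is a union of members of $\mathcal C_{\mathcal T}$. The local graphs of $\mathcal C_{\mathcal T}$ therefore contain those just described.

Let $j$ be the last of $1,\dots,n$ in the order of $\mathcal T$. At each outcome with $x_0=j$, the stage of $X_j$ records all earlier neighbors of $j$, and hence all the other $n-1$ binary variables. Thus $\mathcal T$ has at least $2^{n-1}$ stages.

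**Proof of Theorem 1.4.** Repeat the following steps, and accept on reaching $\{\mathcal R\}$.

1. Check that the indicator of every member lies in the span of the indicators of the atoms. Reject if not. Otherwise retain only the atoms and $\mathcal R$.
2. Search for a leaf $(s,W)$, where $s=\mathcal R$ or $s=c\vee d$ for members $c,d$, and $W$ is a component under $s$. Reject if there is none. Otherwise prune it.

The first check compares ranks of Gram matrices. Their entries $|c\cap d|$ are zero or explicit products of state-space sizes. The components under $s$ can be read from the members that meet $s$. A list of contexts partitions $s$ exactly when they lie in $s$, are pairwise disjoint, and have sizes summing to $|s|$. Each round decreases the number of atoms, so the procedure runs in polynomial time.

If the family is decomposable, the procedure never rejects. This follows from Proposition 4.5, Step 2 of its proof, and Lemma 4.4.

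Conversely, consider a completed round, and suppose that the pruned family $\mathcal C'$ satisfies the conditions of Theorem 1.1. By Proposition 3.5, so does $\mathcal C'\cup\Pi$. This family has the same span as the family at the start of the round, and its indicators are nonnegative combinations of the indicators of that family. Condition (2) therefore holds at the start of the round. Working backwards from $\{\mathcal R\}$ shows that every accepted family is decomposable. ∎
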